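# Near-Optimal Sample Complexity Bounds for Nash Equilibria of Constrained Stochastic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many generative-model samples are needed to learn a stationary Nash equilibrium of a general-sum stochastic game in which each player has $k$ long-run average constraints. Let $S$ be the number of states, $N$ the number of state–joint-action pairs, $H$ a uniform bound on the bias spans, and $\zeta$ the Slater margin. When the constraints must hold exactly, the minimax sample complexity of an $\varepsilon$-equilibrium is
$$\widetilde\Theta\left(\frac{NH}{\varepsilon^2\zeta^2}\,\min\{S,\log 2k\}\right).$$
When they may be violated by $\varepsilon$, the factor $\zeta^{-2}$ disappears. The upper bounds hold for any number of players and need no potential or zero-sum structure. They rest on a cross-signal concentration theorem that holds for an arbitrary planning oracle. The lower bounds hold for adaptive sampling, already in two-player turn-based games. In particular, polynomially many constraints cost only a logarithmic factor, while exponentially many force a quadratic dependence on the number of states.

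## 1 Introduction

Agents that share an environment often face limits on their long-run behavior. Transmitters have power budgets, and the delay that one user must keep low depends on the traffic sent by the others. Constrained stochastic games model such problems. Altman and Shwartz (2000) proved that they have stationary Nash equilibria under ergodicity and Slater conditions.

With one agent and one constraint, the cost of learning from a generative model is well understood. Vaswani, Yang and Szepesvári (2022) treated discounted problems, and Wei, Li and Yang (2025) treated average rewards. The central step in the latter work is *cross-signal concentration*. The policies returned by a Lagrangian planning oracle lie in a small candidate family that is independent of any given transition row. They can therefore be evaluated accurately, on the same data, for signals that they did not optimize.

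With several agents, known guarantees for constrained Nash equilibria require special structure, such as a potential function. Equilibria of a general-sum game are neither unique nor stable under perturbation, and an equilibrium of the empirical game can overfit. One can instead estimate every transition row in total variation, at the price of a factor $S$. To our knowledge, it has been open whether, and when, this price must be paid. We answer this question by constructing candidate families for an oracle that has no stability at all.

**Contributions.** Write $\Lambda=\min\{S,\ln 2k\}$.

- We give an algorithm that, for any planning oracle, returns a model in which all of the oracle's value vectors obey a Bernstein-type bound at nearly the fixed-vector rate (Theorem 1).
- We learn an $\varepsilon$-equilibrium from $\widetilde O(NH\Lambda/\varepsilon^2)$ samples under relaxed feasibility, and from $\widetilde O(NH\Lambda/(\varepsilon^2\zeta^2))$ samples under strict feasibility (Theorems 3 and 4).
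- We prove matching lower bounds (Theorem 5). The factor $\Lambda$ multiplies the number of rows even though the learner samples adaptively and outputs only one equilibrium, of its own choice.

### 1.1 Related Work

Alatur, Ramponi, He and Krause (2023) and Jordan, Barakat and He (2024) learn Nash policies in constrained Markov *potential* games. Barakat, Panageas and Varvitsiotis (2026) obtain a generative-model bound of $\widetilde O(\varepsilon^{-4})$ for potential games with general utilities. For unconstrained general-sum games, Subramanian, Sinha and Mahajan (2021) state that a per-row sample size logarithmic in $S$ makes every empirical equilibrium an approximate true equilibrium. The example in Section 3 shows that this cannot hold for every equilibrium.

Wang (2026) finds a factor of the same form as $\Lambda$ in single-agent multi-objective learning. There it arises because one dataset must serve all preferences.

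Row decoupling goes back to Agarwal, Kakade and Yang (2020) and Li et al. (2020). Our version also uses the propose-and-correct loop of Hardt and Rothblum (2010) and the description-length argument of Dwork et al. (2015). Private multiplicative weights answers adaptive queries to accuracy $\alpha$ at a cost of order $\alpha^{-3}$ (Bassily et al., 2016). That exponent is necessary if the answers must also be accurate on the whole sample (Lyu and Talwar, 2024). We do not impose this requirement, and we obtain $\alpha^{-2}$.

Our variance calculation follows Azar, Munos and Kappen (2013) and Zurek and Chen (2024). Our lower bound draws on the path-following construction of Hirsch, Papadimitriou and Vavasis (1989), on imitation games as used by Babichenko (2016), and on the soft-covering argument of Wyner (1975).

## 2 Problem Formulation

There are $m$ players and a set $\mathcal S$ of $S$ states. Player $i$ has a finite action set $\mathcal A_i(s)$ at state $s$. A *row* is a pair $z=(s,a)$ with $a\in\prod_i\mathcal A_i(s)$, and $N$ is the number of rows. In a turn-based game with $A$ actions per state, $N=SA$.

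The transition laws $P_z\in\Delta(\mathcal S)$ are unknown. One sample is a draw from $P_z$ for a row chosen by the learner. Player $i$ has a known reward $r_i$ and known constraint functions $c_{i1},\dots,c_{ik}$, where $k\ge1$. These *signals* map rows to $[-1,1]$.

In a stationary profile $\pi$, the players randomize independently given the current state. We write $P_\pi$ and $q_\pi$ for the induced transition matrix and signal vector, and $\operatorname{sp}(v)=\max v-\min v$.

**Assumption 1 (Uniform span).** A bound $H\ge1$ is given. For every deterministic stationary profile $\pi$ and every signal $q$, there are a scalar $\rho$ and a vector $h$ with $\rho\mathbf 1+h=q_\pi+P_\pi h$ and $\operatorname{sp}(h)\le H$.

By Lemma 9, the long-run average $\rho^\pi(q)$ is then independent of the initial state for every stationary profile. A *deviation* of player $i$ from $\pi$ is a stationary profile $\mu=(\pi_i',\pi_{-i})$. It is *feasible* if $\rho^\mu(c_{ij})\ge0$ for all $j$.

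**Assumption 2 (Slater margin).** For every stationary $\pi$, each player $i$ has a deviation $\mu$ with $\rho^\mu(c_{ij})\ge\zeta$ for all $j$.

The learner must output a stationary profile $\pi$ such that
$$\rho^\mu(r_i)\le\rho^\pi(r_i)+\varepsilon\quad\text{for every player $i$ and each of its feasible deviations $\mu$.}$$
We call $\pi$ a *strict $\varepsilon$-equilibrium* if also $\rho^\pi(c_{ij})\ge0$ for all $i,j$. We call it a *relaxed $\varepsilon$-equilibrium* if instead $\rho^\pi(c_{ij})\ge-\varepsilon$ for all $i,j$. The relaxed problem needs Assumption 2 only with $\zeta=0$.

A player who never has a choice meets these requirements automatically, so we may assume $m\le N$. The notation $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hides polylogarithmic factors in $N,H,1/\varepsilon,1/\zeta,1/\delta$, but none in $k$.

Discounted games are a special case. With discount $\gamma_0$ and initial law $\nu$, the normalized values are the long-run averages under the kernel $\gamma_0P_z+(1-\gamma_0)\nu$. This kernel satisfies Assumption 1 with $H=2/(1-\gamma_0)$, taking $h$ to be the discounted value vector.

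## 3 Methodology

An arbitrary equilibrium of the empirical game will not do, even without constraints. Take discount $1/2$. Player 1 either stops and receives $1/4$, or moves to one of $S'$ leaves uniformly at random. At a leaf, an indifferent player 2 gives player 1 either $0$ or $1$, and play ends.

Suppose that the random transition is sampled at most $S'/4$ times. The profile in which player 1 moves and player 2 gives $1$ exactly at the sampled leaves is an exact empirical equilibrium. Its true value to player 1 is at most $1/8$, so stopping gains at least $1/8$.

We therefore let the oracle see only a model that is corrected step by step. An *oracle* $\mathcal O$ is any fixed map from a kernel $Q$ to an output that includes $M$ *test vectors* in $\mathbb R^{\mathcal S}$. For $\tau,\delta\in(0,1)$, put $\omega=\tau^2/64$, let $J$ be the least integer with $2^J>\ln(3S)/\omega$, and set
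$$T=N2^J,\qquad L=\min\{2^S,2MS\},\qquad \ell=\ln\frac{16NJ^2TL}{\delta},\qquad n=\left\lceil\frac{2\ell\ln(S/\omega)}{\omega}\right\rceil .$$
Let $u$ be the uniform law on $\mathcal S$.

**Algorithm 1 (Model fitting along a chain of batches).**

1. For each row $z$, draw $J$ batches of $n$ samples, with empirical laws $\widehat P_{z,1},\dots,\widehat P_{z,J}$. Put $\nu_{z,0}=u$ and $\nu_{z,j}=\widehat P_{z,j}+\omega u$ for $j\ge1$.
2. Initialize functions $h_{z,j}=0$ on $\mathcal S$ for $0\le j\le J$. At all times, let $W_{z,j}(s)=\nu_{z,j}(s)e^{h_{z,j}(s)}$.
3. Repeat for at most $T$ rounds:
   - Set $Q_z=W_{z,0}/W_{z,0}(\mathcal S)$ and call $\mathcal O(Q)$. List, in a fixed order, the distinct nonempty sets $\{v>x\}$ and $\{v<x\}$, for all test vectors $v$ and all $x\in\mathbb R$. There are at most $L$, and $\mathcal S$ is among them.
   - For each $z$, and for $j=1,\dots,J$ in order, find the first listed set $E$ for which $a=W_{z,j-1}(E)$ and $b=W_{z,j}(E)$ satisfy $|\sqrt a-\sqrt b|>\tau$. If there is one, round $\frac{b-a}{4(a+b)}$ toward zero to a signed power of two $t$, and make a *step on link $j$*:
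   $$h_{z,j-1}\leftarrow h_{z,j-1}+2t\mathbf 1_E,\qquad h_{z,j}\leftarrow h_{z,j}-t\mathbf 1_E .$$
   - If the round contained no step, return $Q$ and $\mathcal O(Q)$.

**Theorem 1 (Cross-signal concentration for an arbitrary oracle).** Let $\alpha,\delta\in(0,1)$. For a suitable $\tau$, Algorithm 1 draws
$$\frac{\min\{S,\ln 2M\}}{\alpha^2}\operatorname{polylog}\frac{2N}{\alpha\delta}$$
samples per row and calls the oracle at most $N\alpha^{-2}\operatorname{polylog}(2S/\alpha)$ times. With probability at least $1-\delta$, it returns a kernel $Q$ such that, for every row $z$ and every test vector $v$ of $\mathcal O(Q)$,
$$|(Q_z-P_z)v|\le\alpha\sqrt{\operatorname{Var}_{P_z}(v)}+\alpha^2\operatorname{sp}(v).\tag{1}$$

Appendix A contains the proof. Batch $j$ influences the oracle only through the steps on link $j$, so the record of those steps indexes a candidate family independent of that batch. A potential argument bounds the number of steps on link $j$ by a quantity that halves with each increase in $j$. The last link makes no step, and the last batch then certifies the output.

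We now specify the oracle for games. Fix a discount $\gamma$, a threshold $\Delta$, a bound $U>0$ and a state $s_0$. Let $\widehat V^\pi_q=(I-\gamma Q_\pi)^{-1}q_\pi$ and $\widehat\rho^\pi(q)=(1-\gamma)\widehat V^\pi_q(s_0)$. The oracle returns a stationary profile $\pi$ and multipliers $\lambda_i\in\mathbb R_+^k$ with $\|\lambda_i\|_1\le U$, such that for every $i$:

- **(O1)** Against $\pi_{-i}$, the policy $\pi_i$ is optimal from every state in the $\gamma$-discounted model $Q$, for the signal
$$q_i=\frac{r_i+\sum_j\lambda_{ij}c_{ij}}{1+\|\lambda_i\|_1}.$$
- **(O2)** The vector $\lambda_i$ minimizes $\sum_j\lambda_j(\widehat\rho^\pi(c_{ij})-\Delta)$ over $\lambda\ge0$ with $\|\lambda\|_1\le U$.

Such a pair exists for every $Q$ (Lemma 10), and any fixed selection will do. The test vectors are $\widehat V_q^\pi$ for all $q\in\{r_i,c_{ij},q_i\}$, so $M=m(k+2)$.

**Theorem 2 (Primal–dual guarantee).** Suppose Assumption 1 holds. Let $\eta\in(0,1)$, $1-\gamma=\eta/(3H)$ and $\alpha=\eta/(60\sqrt H)$. Suppose (1) holds, and put $e_i=\max_j(\Delta-\widehat\rho^\pi(c_{ij}))_+$. Then
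$$\rho^\pi(c_{ij})\ge\Delta-e_i-\eta\quad\text{for all }i,j.\tag{2}$$
If a deviation $\mu$ of player $i$ has $\rho^\mu(c_{ij})\ge\beta$ for all $j$, then
$$\rho^\mu(r_i)-\rho^\pi(r_i)\le2\eta+\|\lambda_i\|_1(\Delta+\eta-\beta)-Ue_i.\tag{3}$$

This is proved in Appendix B. By Theorem 1, its hypothesis costs $\widetilde O(NH\Lambda/\eta^2)$ samples in total.

## 4 Upper Bound under Relaxed Feasibility

As in the single-agent analyses, we shift the threshold. Lowering it cancels the part of the error that grows with the multiplier. Choose
$$\eta=\varepsilon/4,\qquad\Delta=-\eta,\qquad U=6/\varepsilon .$$

**Theorem 3 (Relaxed feasibility).** Let $\varepsilon,\delta\in(0,1)$, and suppose Assumptions 1 and 2 hold with $\zeta=0$. With probability at least $1-\delta$, Algorithm 1 returns a relaxed $\varepsilon$-equilibrium from $\widetilde O(NH\Lambda/\varepsilon^2)$ samples.

*Proof.* With $\beta=0$, inequality (3) says that a feasible deviation gains at most $2\eta-Ue_i\le\varepsilon$. A feasible deviation exists, and its gain is at least $-2$. Hence $Ue_i\le2+2\eta\le3$, so $e_i\le\varepsilon/2$. By (2), $\rho^\pi(c_{ij})\ge-2\eta-\varepsilon/2=-\varepsilon$. ∎

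## 5 Upper Bound under Strict Feasibility

For exact feasibility we raise the threshold instead. Choose
$$\eta=\varepsilon\zeta/14,\qquad\Delta=\eta,\qquad U=6/\zeta .$$

**Theorem 4 (Strict feasibility).** Let $\varepsilon,\delta\in(0,1)$, and suppose Assumptions 1 and 2 hold with a given $\zeta\in(0,1]$. With probability at least $1-\delta$, Algorithm 1 returns a strict $\varepsilon$-equilibrium from $\widetilde O(NH\Lambda/(\varepsilon^2\zeta^2))$ samples.

*Proof.* Suppose $e_i>0$. Then (O2) forces $\|\lambda_i\|_1=U$. Apply (3) with $\beta=\zeta$ to the deviation from Assumption 2. Since $2\eta\le\zeta/2$,
$$-2\le2\eta+U(2\eta-\zeta)\le2\eta-3<-2,$$
a contradiction. So $e_i=0$, and (2) gives $\rho^\pi(c_{ij})\ge0$. With $\beta=0$, inequality (3) bounds the gain of a feasible deviation by $2\eta+2\eta U\le14\eta/\zeta=\varepsilon$. ∎

## 6 Lower Bound for Two-Player Games

**Theorem 5 (Adaptive lower bound).** There are universal constants $c,C>0$ with the following property. Let $S\ge C$, $A\ge2$, $k\ge1$, $H\ge2\log_AS+6$, $0<\varepsilon\le c$ and $0<\zeta\le1/16$. Consider the two-player turn-based games with $S$ states, $A$ actions per state and $k$ constraints per player that satisfy Assumptions 1 and 2.

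Suppose a possibly adaptive algorithm returns a strict $\varepsilon$-equilibrium of each such game with probability at least $3/4$. Then its sample budget is at least
$$c\,\frac{SAH}{\varepsilon^2\zeta^2}\times\begin{cases}\Lambda&\text{if }\Lambda\ge C\ln(SA),\\ 1&\text{otherwise.}\end{cases}$$
For relaxed $\varepsilon$-equilibria, the same bound holds without the factor $\zeta^{-2}$.

Since $N=SA$, Theorems 3 and 4 are optimal up to logarithmic factors for every $k$. The proof also covers discounted games with $1-\gamma_0=2/H$.

*Proof sketch.* We hide a path through $\Theta(SA)$ rows. Each row stores the names of its two neighbors in a weak perturbation of its transition law. The names are encoded with a random key, so that fewer than about $H\Lambda/(\varepsilon\zeta)^2$ samples reveal almost nothing about them.

The constraints, however, are numerous enough to test every key. They push player 2 one step along the path from the row used by player 1, while player 1 is pushed to imitate player 2. Every approximate equilibrium then lies at the end of the path. Finding the end requires decoding a constant fraction of the rows. The full proof is in Appendix C. ∎

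## 7 Conclusion

The minimax sample complexity of constrained general-sum stochastic games is $\widetilde\Theta(NH\Lambda/\varepsilon^2)$ under relaxed feasibility and $\widetilde\Theta(NH\Lambda/(\varepsilon^2\zeta^2))$ under strict feasibility. The extra factor $S$ paid for learning the whole model is avoidable with polynomially many constraints and necessary with exponentially many.

These results are statistical. The algorithm makes polynomially many oracle calls, but computing a stationary equilibrium of a known game is PPAD-hard (Daskalakis, Golowich and Zhang, 2023). Optimality is in terms of the number of rows $N$; we do not prove a separate lower bound for every way of dividing the actions among the players.

## Appendix A. Proof of Theorem 1

For a measure $\nu$, write $\nu f=\sum_s\nu(s)f(s)$. We fix a row $z$ and usually omit it from the notation. Let $d_j$ be the number of steps on its link $j$, with $d_{J+1}=0$. Every step preserves the identity
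$$\sum_{j=0}^J2^jh_j=0.\tag{4}$$
Define the potential $\Phi=\sum_{j=0}^J2^j\nu_j(e^{h_j}-1)$, which is initially zero.

**Lemma 6 (Progress).** A step on link $j$ decreases $\Phi$ by at least $4\omega2^j$. Every step size belongs to $\{\pm2^{-1},\dots,\pm2^{-J}\}$.

*Proof.* The step size satisfies $\frac{|b-a|}{8(a+b)}\le|t|\le\frac{|b-a|}{4(a+b)}\le\frac14$. Using $e^x\le1+x+x^2$ for $|x|\le1$, the change in $\Phi$ is
$$2^{j-1}a(e^{2t}-1)+2^jb(e^{-t}-1)\le2^j\big[t(a-b)+2t^2(a+b)\big]\le-2^j\frac{(a-b)^2}{16(a+b)}.$$
Moreover $|a-b|=|\sqrt a-\sqrt b|(\sqrt a+\sqrt b)>\tau\sqrt{a+b}$. The decrease is thus at least $2^j\tau^2/16=4\omega2^j$.

In particular $\Phi\le0$ throughout, so $a+b\le\sum_j2^j\nu_j(\mathcal S)\le2^{J+2}$. Hence
$$\frac{|b-a|}{4(a+b)}\ge\frac{\tau}{4\sqrt{a+b}}\ge\sqrt\omega\,2^{-J/2}\ge2^{-J}.\qquad∎$$

The *record* of a link lists, for each of its steps, the round, the position of $E$ in that round's list, and $t$.

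**Lemma 7 (Batch-independent candidates).** Fix $j\ge1$ and all batches other than batch $j$ of row $z$. As that batch varies:

1. among runs with $d_j+d_{j+1}=d$, the final function $h_j$ takes at most $(4TLJ)^d$ values;
2. among runs with $d_j=0$, at most $TL$ different sets are ever listed.

*Proof.* Consider two runs with the same record on link $j$ of row $z$. We show by induction that, at the start of every round that both reach, they agree on $h_{z,0},\dots,h_{z,j-1}$ and on all functions of the other rows.

If they agree at the start of a round, they pass the same $Q$ to the oracle and get the same list. The other rows, and links $1,\dots,j-1$ of row $z$, read only this list and quantities on which the runs agree. Link $j$ changes $h_{z,j-1}$ as its record dictates. Later links do not touch $h_{z,0},\dots,h_{z,j-1}$. This completes the induction.

Thus the record of link $j$ determines the lists, which proves part 2. The records of links $j$ and $j+1$ together determine the final $h_j$. Each of their $d$ entries has at most $2\cdot T\cdot L\cdot2J$ possible values, which proves part 1. ∎

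**Lemma 8 (One-sided concentration).** Fix $h:\mathcal S\to\mathbb R$, $j\ge1$ and $x>0$, and let $B=\ln(S/\omega)$. With probability at least $1-e^{-x}$,
$$\nu_j(e^h-1)\ge P_zh-\omega-2Bx/n .$$

*Proof.* Let $\kappa=1/(2B)$, and note that $B\ge1$. We claim that
$$\exp(-\kappa(e^y-1))\le1-\kappa y\qquad\text{for all }y\le B.$$
The function $\kappa(e^y-1)+\ln(1-\kappa y)$ vanishes at $0$, and its derivative has the sign of $1-\kappa y-e^{-y}$. This expression is nonpositive for $y\le0$, since $\kappa\le1$. It is nonnegative on $[0,B]$, since it is concave and nonnegative at both endpoints. The claim follows.

Put $g=\min\{h,B\}$. The claim gives $\mathbb E\exp(-\kappa n\widehat P_j(e^g-1))\le\exp(-\kappa nP_zg)$. By Markov's inequality, with probability at least $1-e^{-x}$,
$$\widehat P_j(e^h-1)\ge\widehat P_j(e^g-1)\ge P_zg-2Bx/n .$$
Also $\omega u(e^h-1)=\sum_se^{h(s)-B}-\omega\ge P_z(h-B)_+-\omega$. Add the two inequalities. ∎

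*Proof of Theorem 1.* **Step 1: two events.** Condition as in Lemma 7. For each $d\ge1$, apply Lemma 8 with $x=d\ell$ to each candidate from part 1. By the choice of $n$, we have $2B\ell/n\le\omega$. Take a union bound over $d$, the candidates, $j$ and $z$. Except with probability $NJ\sum_{d\ge1}(\delta/(4NJ))^d\le\delta/2$, the final functions of every row satisfy
$$\nu_j(e^{h_j}-1)\ge P_zh_j-2\omega(d_j+d_{j+1}),\qquad1\le j\le J.\tag{5}$$
When $d_j+d_{j+1}=0$ this is trivial, because $h_j=0$.

For a fixed set $E$, Chernoff's bound and $\mathrm{kl}(p'\|p)\ge(\sqrt{p'}-\sqrt p)^2$ give
$$\Big|\sqrt{\widehat P_J(E)}-\sqrt{P_z(E)}\Big|\le\sqrt\omega\tag{6}$$
except with probability $2e^{-n\omega}\le2e^{-\ell}$. Apply this to the candidates from part 2 with $j=J$. Except with probability $2NTLe^{-\ell}\le\delta/2$, inequality (6) holds for all listed sets in every row with $d_J=0$. We work on both events.

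**Step 2: the last link is idle.** We have $u(e^{h_0}-1)\ge e^{\max h_0-\ln S}-1\ge P_zh_0-\ln S$. Put $\Sigma=\sum_{j\ge1}2^jd_j$. Summing (5) with weights $2^j$ and using (4) gives $\Phi\ge-\ln S-3\omega\Sigma$. Lemma 6 gives $\Phi\le-4\omega\Sigma$. Therefore
$$\Sigma\le\frac{\ln S}{\omega}<2^J .$$
So $d_J=0$ in every row, and there are fewer than $T$ steps in total. Some round has no step, and the algorithm returns.

**Step 3: sets.** Let $E$ be listed in the final round. Since $h_J=0$, inequality (6) gives $|\sqrt{W_J(E)}-\sqrt{P_z(E)}|\le2\sqrt\omega\le\tau$. No link made a step in this round, so
$$\big|\sqrt{W_0(E)}-\sqrt{P_z(E)}\big|\le(J+1)\tau .$$
This applies to $E=\mathcal S$ as well. Hence
$$\big|\sqrt{Q_z(E)}-\sqrt{W_0(E)}\big|=\sqrt{Q_z(E)}\,\big|1-\sqrt{W_0(\mathcal S)}\big|\le(J+1)\tau .$$
With $\theta=2(J+1)\tau$, it follows that $|Q_z(E)-P_z(E)|\le2\theta\sqrt{P_z(E)}+\theta^2$.

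**Step 4: vectors.** Let $v$ be a test vector with mean $\bar v$ and standard deviation $\varsigma$ under $P_z$, and let $\sigma=\operatorname{sp}(v)$. Then
$$(Q_z-P_z)v=\int_0^\sigma\Big[(Q_z-P_z)\{v>\bar v+x\}-(Q_z-P_z)\{v<\bar v-x\}\Big]dx .$$
Each of these sets is empty or listed, and has $P_z$-probability at most $\min\{1,\varsigma^2/x^2\}$. For $\varsigma>0$, the inequality $1+\ln y\le y$ gives
$$\int_0^\sigma\min\{1,\varsigma/x\}\,dx=\varsigma\big(1+\ln(\sigma/\varsigma)\big)\le\varsigma\ln(1/\theta)+\theta\sigma .$$
For $\varsigma=0$ the integral vanishes. Thus $|(Q_z-P_z)v|\le4\theta\ln(1/\theta)\,\varsigma+6\theta^2\sigma$.

Since $J=O(\ln(2S/\tau))$, we can take $\tau=\alpha/\operatorname{polylog}(2S/\alpha)$ so that $\theta\le1/e$ and $4\theta\ln(1/\theta)\le\alpha$. This gives (1). The algorithm draws $Jn$ samples per row and makes at most $T$ calls, which gives the stated counts. ∎

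## Appendix B. Proofs for the Equilibrium Oracle

Write $K=1/(1-\gamma)$, $G_\pi=(I-\gamma P_\pi)^{-1}$ and $V^\pi_q=G_\pi q_\pi$. The matrix $G_\pi/K$ is stochastic.

**Lemma 9 (Average-to-discounted comparison).** Suppose Assumption 1 holds. Let $\pi$ be stationary and let $q$ be a convex combination of signals. Then $\operatorname{sp}(V_q^\pi)\le2H$, the long-run average $\rho^\pi(q)$ is independent of the initial state, and $|V_q^\pi(s)/K-\rho^\pi(q)|\le2H/K$ for all $s$.

*Proof.* By convexity it suffices to treat a single signal. For deterministic $\pi$, Assumption 1 gives $V^\pi_q=K\rho\mathbf 1+h-(G_\pi/K)P_\pi h$, which has span at most $2H$.

For general $\pi$, fix states $x,y$ and vary the joint-action law at one state. By Cramer's rule, $V^\pi_q(x)-V^\pi_q(y)$ is a ratio of affine functions of that law, and the denominator never vanishes. It is therefore maximized at a pure joint action. Treating the states one at a time reduces the span bound to the deterministic case.

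Let $P_\pi^\infty$ be the Cesàro limit of the powers of $P_\pi$. The vector of long-run averages is $P_\pi^\infty q_\pi=P_\pi^\infty V^\pi_q/K$. Its entries lie between $\min V^\pi_q/K$ and $\max V^\pi_q/K$. This proves the last bound, and letting $\gamma\to1$ shows that the entries are equal. ∎

**Lemma 10 (Existence).** For every kernel $Q$, some pair $(\pi,\lambda)$ satisfies (O1) and (O2).

*Proof.* The pairs $(\pi,\lambda)$ form a compact convex set. Map $(\pi,\lambda)$ to the set of pairs $(\pi',\lambda')$ with the following two properties:

- $\pi_i'(\cdot\mid s)$ is supported on the optimal actions at $s$ of the discounted MDP determined by $Q$, $\pi_{-i}$ and $q_i$;
- $\lambda_i'$ solves the minimization in (O2) for $\pi$.

The values of this map are nonempty and convex. Its graph is closed, because optimal action values and $\widehat\rho^\pi$ are continuous in $(\pi,\lambda)$. Kakutani's theorem gives a fixed point. ∎

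**Lemma 11 (Transfer).** Assume the hypotheses of Theorem 2, and let $v=\widehat V^\pi_q$ be a test vector. Then $|\rho^\pi(q)-\widehat\rho^\pi(q)|\le\eta$. Moreover, $\rho^\mu(q)\le\widehat\rho^\pi(q)+\eta$ for every stationary $\mu$ satisfying
$$v\ge q_\mu+\gamma Q_\mu v.\tag{7}$$

*Proof.* Let $\mu$ satisfy (7); the profile $\pi$ does so with equality. Put $\sigma=\operatorname{sp}(v)\le2K$, $f(z)=|(Q_z-P_z)v|$ and $E_\mu=\|G_\mu f_\mu\|_\infty$. Since $v-V_q^\mu=G_\mu(v-q_\mu-\gamma P_\mu v)$,
$$V_q^\mu\le v+E_\mu,\qquad\|V^\pi_q-v\|_\infty\le E_\pi.\tag{8}$$

Let $w=\max v-v$, whose entries lie in $[0,\sigma]$. By (7) and $\|v\|_\infty\le K$,
$$w-P_\mu w=P_\mu v-v\le(1-\gamma)Q_\mu v-q_\mu+f_\mu\le2+f_\mu .$$
The vector of one-step variances of $v$ therefore satisfies, entrywise,
$$\mathrm{Var}_\mu:=P_\mu w^2-(P_\mu w)^2\le(P_\mu w^2-w^2)+2\sigma(2+f_\mu).$$
Also $G_\mu(P_\mu w^2-w^2)=-w^2+(G_\mu/K)P_\mu w^2\le\sigma^2$. Hence $G_\mu\mathrm{Var}_\mu\le6\sigma K+2\sigma E_\mu$.

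By (1), Jensen's inequality and the law of total variance, $f_\mu\le\alpha\sqrt{\mathrm{Var}_\mu}+\alpha^2\sigma$. Jensen's inequality for $G_\mu/K$ now gives
$$E_\mu\le\alpha\sqrt{K(6\sigma K+2\sigma E_\mu)}+\alpha^2\sigma K\le\alpha K\sqrt{6\sigma}+\tfrac12E_\mu+2\alpha^2\sigma K .$$
We have $\alpha K=\sqrt H/20$ and $H\le K$, so $E_\mu\le\frac14\sqrt{H\sigma}+\sigma/100$.

By Lemma 9 and (8),
$$\sigma\le2H+2E_\pi\le2H+\tfrac12\sqrt{H\sigma}+\sigma/50,$$
which forces $\sigma\le4H$. Thus $E_\mu\le H$ for every $\mu$ satisfying (7). Divide (8) by $K$ and apply Lemma 9. The total error is at most $3H/K=\eta$. ∎

*Proof of Theorem 2.* Lemma 11 with $q=c_{ij}$ gives (2).

By (O1), the vector $\widehat V^\pi_{q_i}$ satisfies (7) for every deviation $\mu$ of player $i$. Apply Lemma 11 to $q_i$ and multiply by $1+\|\lambda_i\|_1$:
$$\rho^\mu(r_i)+\beta\|\lambda_i\|_1\le\widehat\rho^\pi(r_i)+\sum_j\lambda_{ij}\widehat\rho^\pi(c_{ij})+(1+\|\lambda_i\|_1)\eta .$$
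By (O2), the sum equals $\Delta\|\lambda_i\|_1-Ue_i$. Finally, $\widehat\rho^\pi(r_i)\le\rho^\pi(r_i)+\eta$ by Lemma 11. This proves (3). ∎

## Appendix C. Proof of the Lower Bound

Symbols that do not appear in Theorem 5 are redefined in this appendix. Set
$$\xi=10^{-4},\qquad p=2/H,\qquad D=\lfloor S/8\rfloor,\qquad n+1=A\lfloor S/16\rfloor .$$
On $\mathbb R^D$ we use the normalized inner product $\langle a,b\rangle=D^{-1}\sum_la_lb_l$.

### C.1 A static game that hides a path

The *vertices* are $0,\dots,n$. A hidden path $v_0=0,v_1,\dots,v_n$ visits all of them. Its successor and predecessor maps are completed by $\mathrm{succ}(v_n)=v_n$ and $\mathrm{pred}(v_0)=v_0$.

A *tag* is an element $\theta=(\theta^\circ,\theta^+,\theta^-,\mathrm{key})$ of $\Theta=\{0,\dots,n\}^3\times[K]$. Its first three entries are its *label*. Each tag has a public codeword $\phi_\theta\in\{\pm1\}^D$. In Section C.3 we choose $K$ and the codewords so that
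$$|\langle\phi_\theta,\phi_{\theta'}\rangle|\le\xi\qquad\text{for }\theta\ne\theta'.\tag{9}$$
Vertex $v$ has a hidden tag $\theta_v=(v,\mathrm{succ}(v),\mathrm{pred}(v),\mathrm{key}_v)$ and carries the vector $\phi^v=\phi_{\theta_v}$.

Player 1 chooses a distribution $x$ on the vertices, and player 2 chooses a distribution $y$. Put $\psi=\sum_vx_v\phi^v$ and $X_\theta=\langle\psi,\phi_\theta\rangle$. With $s_\pm=\max\{\pm s,0\}$, define
$$\widehat x^\pm_v=\max_{\substack{I\subseteq\{\theta:\,\theta^\pm=v\}\\|I|\le2}}\ \sum_{\theta\in I}X_\theta,\qquad\widehat\chi=\max_{\theta:\,\theta^+\ne\theta^\circ}(X_\theta+x_{\theta^+}),\qquad g=100(\widehat\chi-0.98),$$
$$u_v=\max_{s\in\xi\mathbb Z\cap[-1,1]}\left[(1-|s|)x_v+s_+\widehat x_v^++s_-\widehat x_v^-+\frac{\mathbf 1\{v=0\}}{50}+\frac{(s+1)g-s^2/2}{\xi}\right].$$
Informally, $u$ shifts $x$ forward when $x$ is concentrated on an edge of the path, and backward otherwise. The players minimize the costs
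$$f_1=\max_v(y_v-x_v),\qquad f_2=\max_v(u_v-\xi y_v).$$

The factors $s_+$, $s_-$ and $s+1$ are nonnegative. Each cost is therefore a maximum of at most $(n+1)(2/\xi+1)(|\Theta|+1)^3$ affine functions of the form
$$F=F_0+\sum_vF^x_vx_v+\sum_vF^y_vy_v+\langle F^\psi,\psi\rangle.\tag{10}$$
All coefficients are bounded by a universal constant. They depend on neither the path nor the hidden keys.

**Lemma 12 (Equilibria reveal the end).** If neither player can lower its cost by more than $\xi^3$, then $x_{v_n}\ge1-\xi$.

*Proof.* Let $x^+$ and $x^-$ be the images of $x$ under $\mathrm{succ}$ and $\mathrm{pred}$. Let $\chi=\max_{i<n}(x_{v_i}+x_{v_{i+1}})$.

By (9), $X_\theta$ is within $\xi$ of $x_v$ if $\theta=\theta_v$, and within $\xi$ of $0$ if $\theta$ is not a hidden tag. Each vertex has at most two preimages under each map, and $\chi\ge\max_vx_v$. Hence $|\widehat x_v^\pm-x_v^\pm|\le2\xi$ and $|\widehat\chi-\chi|\le\xi$.

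Define
$$R^s_v=(1-|s|)x_v+s_+x^+_v+s_-x^-_v+\mathbf 1\{v=0\}/50,$$
which is 1-Lipschitz in $s$. Let $s^*$ be the projection of $g$ onto $[-1,1]$, and write $R=R^{s^*}$. Let $b(s)=((s+1)g-s^2/2)/\xi$.

On $[-1,1]$ we have $b(s)\le b(s^*)-(s-s^*)^2/(2\xi)$. Equality holds when $|g|\le1$, and otherwise $s^*=\pm1$ is a grid point. We bound $u_v$ from above using $|t|-t^2/(2\xi)\le\xi/2$, and from below using the grid point nearest to $s^*$. This gives
$$|u_v-b(s^*)-R_v|\le4\xi\qquad\text{for all }v .$$

Choose $\lambda$ with $\sum_v(u_v-\lambda)_+=\xi$, and let $\Gamma=\{v:u_v>\lambda\}$. Since $\max u\le\lambda+\xi$ and $R_0\ge1/50$,
$$R_v\ge\max R-9\xi\ge1/100\qquad\text{for all }v\in\Gamma.\tag{11}$$
The entries of $R$ are nonnegative and sum to $1.02$, so $|\Gamma|\le102$.

Player 2 can achieve cost $\lambda$ by playing $(u-\lambda)_+/\xi$. Hence $y_v\ge(u_v-\lambda)/\xi-\xi^2$ for all $v$. Player 1 can achieve cost $0$ by playing $y$, so $x_v\ge y_v-\xi^3$. Summing over $\Gamma$,
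$$x(\Gamma)\ge1-204\xi^2\ge1-\xi.\tag{12}$$
In particular, every vertex with $x_v>\xi$ belongs to $\Gamma$. Also, if $\Gamma$ lies within one edge of the path, then $\widehat\chi\ge1-2\xi$ and so $s^*=1$.

*First, $s^*\ne-1$.* Suppose that $s^*=-1$. Then $R_{v_i}=x_{v_{i+1}}$ for $1\le i<n$, and $R_{v_n}=0$. Let $v_i$ be the last vertex of $\Gamma$ along the path. If $i\ge1$, then (11) gives $i<n$ and $x_{v_{i+1}}>\xi$, so $v_{i+1}\in\Gamma$, which is impossible. Thus $\Gamma=\{v_0\}$, and so $s^*=1$, a contradiction.

*Second, $s^*=1$.* Since $s^*>-1$, some edge has $x$-mass at least $0.97-\xi$. Move the remaining mass onto that edge to obtain a distribution $\bar x$, and put
$$Z=(1-|s^*|)\bar x+s^*_+\bar x^++s^*_-\bar x^- .$$
Each $Z_v$ is within $0.03+\xi$ of $R_v-\mathbf 1\{v=0\}/50$. By (11), every $v\in\Gamma$ has $Z_v\ge\max Z-0.1$.

The distribution $Z$ is supported on at most three consecutive vertices. So $\max Z\ge1/3$, and $\Gamma$ lies in the support of $Z$. If that support is not within one edge, the three masses are
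$$(1-t)a,\qquad(1-t)(1-a)+ta,\qquad t(1-a),$$
where $t=|s^*|$ and $a\in[0,1]$. The middle mass is at least twice the geometric mean of the outer ones. If both outer vertices were in $\Gamma$, the middle mass would be at least $2(\max Z-0.1)>\max Z$. Hence $\Gamma$ lies within one edge, and $s^*=1$.

*Third, $\Gamma=\{v_n\}$.* Now $R_{v_0}=1/50$ and $R_{v_i}=x_{v_{i-1}}$ for $1\le i<n$. Also $\max R\ge\max x\ge1/3$. Let $v_i$ be the first vertex of $\Gamma$. By (11), $i\ne0$. If $i<n$, then $x_{v_{i-1}}>\xi$, so $v_{i-1}\in\Gamma$, which is impossible. Thus $\Gamma=\{v_n\}$, and (12) finishes the proof. ∎

### C.2 The hard family

The following embedding applies to any vectors $\phi^v\in[-1,1]^D$, and to any costs that are maxima of at most $k$ functions (10) with universally bounded coefficients. After adding a constant, assume that $f_1,f_2\ge0$. Let $C_1$ be a universal bound on all coefficients, and set
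$$C_2=49C_1,\qquad\kappa=12\varepsilon/\xi^3,\qquad\beta=4C_2\zeta\kappa .$$
For $\varepsilon\le c$ we have $\beta\le1/2$ and $\kappa f_i\le1/2$.

**Transitions.** We first define a kernel $P^\circ$.

- Each player controls a deterministic tree of out-degree at most $A$. It has $\lfloor S/16\rfloor$ leaves, all at depth $d=\lceil\log_A\lfloor S/16\rfloor\rceil$. The $n+1$ rows at its leaves are identified with the vertices.
- The leaves of player 2 are absorbing.
- Row $v$ of player 1 stays at its leaf with probability $1-p$. Otherwise it moves to one of $2D$ absorbing states $(l,\pm)$, choosing $(l,\pm)$ with conditional probability $(1\pm\beta\phi^v_l)/(2D)$.
- Each player controls one more absorbing state, at which one action is called *pay*.

Each tree has at most $S/4$ states, so at most $S$ states are used. Pad with unreachable states and duplicate actions.

The game has kernel $P=(1-p)P^\circ+p\nu$, where $\nu$ is uniform on the two roots and the two payment states. As noted in Section 2, Assumption 1 holds with $2/p=H$. We allow the learner to sample $P^\circ$ directly, which can only help it.

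**Occupancies.** Put
$$a_2=\frac{(1-p)^d}{4},\qquad a_1=\frac{a_2}{2-p},\qquad a_3=(1-p)a_1 .$$
The condition on $H$ gives $p\le1/2$ and $pd\le1$, so all three numbers are at least $1/48$. Under a stationary profile, the balance equations give the following long-run frequencies.

| Row or state | Frequency |
|---|---|
| row $v$ of player 1 | $a_1x_v$ |
| row $v$ of player 2 | $a_2y_v$ |
| state $(l,\pm)$ | $a_3(1\pm\beta\psi_l)/(2D)$ |
| *pay* action of player $i$ | $w_i/4$ |

Here $x$ and $y$ are distributions and $w_i\in[0,1]$. The pair $(x,w_1)$ is a known function of $\pi_1$ alone, and every value is attainable. The same holds for $(y,w_2)$ and $\pi_2$.

**Signals.** For an affine piece $F$, define a function $q_F$ on rows as the sum of four terms:

- $\beta F_0$ everywhere;
- $\beta F^x_v/a_1$ on row $v$ of player 1;
- $\beta F^y_v/a_2$ on row $v$ of player 2;
- $\pm F^\psi_l/a_3$ at state $(l,\pm)$.

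Then $|q_F|\le C_2$, and the long-run average of $q_F$ is $\beta F$.

Player $i$ has reward $-\mathbf 1\{i\text{ pays}\}$. For each piece $F$ of $f_i$, it has the constraint signal
$$8\zeta\,\mathbf 1\{i\text{ pays}\}-\frac{q_F}{2C_2}\in[-1,1],$$
whose long-run average is $2\zeta(w_i-\kappa F)$. Repeat constraints to reach exactly $k$. Player $i$ is feasible exactly when $w_i\ge\kappa f_i$. Taking $w_i=1$ verifies Assumption 2.

**Equilibria.** Let $f_i^*$ be the least cost that player $i$ can achieve against the other player's distribution. Achieving it and setting $w_i=\kappa f_i^*$ is a feasible deviation. An $\varepsilon$-equilibrium therefore has $w_i\le\kappa f_i^*+4\varepsilon$.

Strict feasibility gives $w_i\ge\kappa f_i$. For the relaxed problem we build the game with $\zeta=1/16$, and relaxed feasibility gives $w_i\ge\kappa f_i-8\varepsilon$. In both cases,
$$f_i\le f_i^*+12\varepsilon/\kappa=f_i^*+\xi^3.\tag{13}$$

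### C.3 Codewords that conceal their labels

Assume that $\Lambda\ge C\ln(SA)$. Let $K=\lfloor e^{c_1\Lambda}\rfloor$ for a small universal constant $c_1\le1/8$. For large $C$ we have $K\ge(n+1)^{16}$. Then $|\Theta|\le K^2$, and the number of affine pieces in Section C.1 is at most $K^4\le k$. Put
$$t_0=\left\lfloor\frac{\ln K}{2p\beta^2}\right\rfloor .$$

Let $\mathbb P_\phi$ be the law of $t_0$ samples from a row that carries $\phi$, each recorded as "stay" or $(l,\pm)$. Let $\overline{\mathbb P}$ be the average of $\mathbb P_\phi$ over all $\phi\in\{\pm1\}^D$. For a label $\mathsf a$, let $\mathbb M_{\mathsf a}$ be the average of $\mathbb P_{\phi_\theta}$ over the $K$ tags with that label.

**Lemma 13.** There are codewords that satisfy (9) and $\sum_{\mathsf a}\|\mathbb M_{\mathsf a}-\overline{\mathbb P}\|_1\le3/(n+1)$.

*Proof.* Draw the codewords independently and uniformly. By Hoeffding's inequality, (9) fails with probability at most $2K^4e^{-D\xi^2/2}$. Since $\ln K\le c_1S$, this is at most $1/3$ for small $c_1$ and large $S$.

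For each outcome $o$, the number $\mathbb M_{\mathsf a}(o)$ is an average of $K$ independent variables with mean $\overline{\mathbb P}(o)$. Apply the Cauchy–Schwarz inequality with the law $\mathbb P_0$ corresponding to $\phi=0$:
$$\mathbb E\|\mathbb M_{\mathsf a}-\overline{\mathbb P}\|_1\le\sum_o\sqrt{\frac{\mathbb E_\phi\mathbb P_\phi(o)^2}{K}}\le\sqrt{\frac1K\,\mathbb E_\phi\sum_o\frac{\mathbb P_\phi(o)^2}{\mathbb P_0(o)}}=\sqrt{\frac{(1+p\beta^2)^{t_0}}{K}}\le K^{-1/4}.$$
There are $(n+1)^3$ labels, so the sum over labels has expectation at most $1/(n+1)$. By Markov's inequality, it exceeds $3/(n+1)$ with probability at most $1/3$. Both requirements therefore hold with positive probability. ∎

### C.4 Adaptive sampling

*Proof of Theorem 5.* **Many constraints.** Fix codewords from Lemma 13. Draw the path and the keys uniformly and independently. By (13) and Lemma 12, a correct algorithm identifies $v_n$, as the heaviest coordinate of $x$, with probability at least $3/4$. Suppose that its budget is at most $nt_0/5$.

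Draw an infinite tape of samples for each unknown row in advance. Given the path, the tapes are independent. The first $t_0$ entries of a tape with label $\mathsf a$ have law $\mathbb M_{\mathsf a}$.

Now consider a modified experiment. The first $t_0$ entries of each tape are drawn from $\overline{\mathbb P}$, independently of the path. The rest are drawn from their original conditional law given the label and this prefix. That law is well defined because $\beta<1$. By Lemma 13, the joint law of the path and the tapes changes by at most $3/(n+1)$ in total variation.

The modified experiment can be simulated by querying the label of a vertex only when its row is sampled for the $(t_0+1)$-st time. This takes at most $n/5$ queries.

After $q$ queries that miss $v_n$, at most $2q$ edges are known. They divide the vertices into at least $n+1-2q$ directed segments. All orderings of these segments that begin with the segment of $0$ are equally likely. So any given vertex is $v_n$ with conditional probability at most $1/(n-2q)$.

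Count the output as one more query. The success probability in the original experiment is then at most
$$\frac{n/5+1}{3n/5}+\frac3{n+1}<\frac34,$$
a contradiction. The budget therefore exceeds
$$\frac{nt_0}{5}=\Omega\left(\frac{SA\,\Lambda}{p\beta^2}\right)=\Omega\left(\frac{SAH\Lambda}{\varepsilon^2\zeta^2}\right).$$

**Few constraints.** For any $k\ge1$, use the embedding of Section C.2 with $\phi^{v^*}=\mathbf 1$ at one uniformly random vertex $v^*$, and $\phi^v=0$ elsewhere. Take $f_1=1-\langle\psi,\mathbf 1\rangle=1-x_{v^*}$ and $f_2=0$. By (13), a correct algorithm identifies $v^*$ with probability at least $3/4$.

Let $T$ be its budget. Let $T_v$ be its expected number of samples from row $v$ when all the vectors are zero. The divergence of one sample from an unperturbed row relative to a perturbed one is $-\frac p2\ln(1-\beta^2)\le p\beta^2$. The chain rule, Pinsker's inequality and Jensen's inequality give
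$$\frac34\le\frac1{n+1}+\frac1{n+1}\sum_v\sqrt{\frac{p\beta^2T_v}{2}}\le\frac1{n+1}+\sqrt{\frac{p\beta^2T}{2(n+1)}} .$$
Hence $T=\Omega(SAH/(\varepsilon^2\zeta^2))$.

For relaxed feasibility, the same two arguments apply to the games built with $\zeta=1/16$. ∎
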